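# Limits of Noise Schedule Optimization for Exchangeable Data in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aranguri, Biroli, Mézard and Vanden-Eijnden showed that a suitable noise schedule lets the probability flow ODE recover the features of the Gaussian Mixture and Curie-Weiss models in $\Theta_d(1)$ Euler steps, where a uniform grid needs $\Theta(\sqrt d)$. Both models are mixtures of i.i.d. laws, and the features tested are functions of the first two empirical moments of a sample. We determine how far this gain extends. Over all mixtures of i.i.d. laws with bounded-plus-Gaussian marginals, capturing the first $k\ge2$ moments takes $d^{1/2-1/k}$ steps in the worst case, up to logarithmic factors. The upper bound uses one schedule that does not depend on the data. The lower bound uses one explicit, dimension-independent law, and holds for all schedules at once, including those adapted to the initial noise. For example, if $99\%$ of the data are uniform Ising spins and the rest are Gaussian with a random variance, then every schedule with $o((d/\log d)^{1/4})$ steps returns a rescaled copy of its input noise. Thus the second moment is the last one available at subpolynomial cost, and as $k$ grows the cost approaches that of the uniform grid.

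## 1 Introduction

A probability flow ODE generates a sample by transporting Gaussian noise along a velocity field. Even when this field is known exactly, the ODE must be discretized. The noise schedule, which fixes the noise levels at which the field is evaluated, then decides which features of the data survive. We study this discretization error for the Euler scheme as the dimension $d$ grows.

Our starting point is the work of Aranguri et al. (2025) on the two-mode Gaussian Mixture (GM) and Curie-Weiss (CW) distributions. In these models a trajectory selects its mode during a speciation window of length $1/\sqrt d$. Dilating this window recovers both the mode weights and the law within each mode with a number of steps independent of $d$. This suggests that a feature becomes cheap once its speciation window is resolved.

We test this principle on the family to which both models belong: draw a law $\nu$ on $\mathbb R$ at random, then draw $d$ coordinates independently from $\nu$. The macroscopic features of such a sample are its empirical moments. We find the following.

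- For every $k\ge3$ there is a fixed law in the family for which no schedule captures the first $k$ moments with fewer than $c\,(d/\log d)^{1/2-1/k}$ steps. Below this number, a mode of weight arbitrarily close to one is lost entirely.
- The exponent is sharp. For every $k\ge2$, one schedule with $d^{1/2-1/k}\,\mathrm{polylog}\,d$ steps captures the first $k$ moments of every law in the family. In particular, the magnetization and the variance always have polylogarithmic cost.
- A uniform grid with $\sqrt d\,\mathrm{polylog}\,d$ steps is accurate in total variation for the whole family, down to any fixed noise level. When all moments are required, optimizing the schedule therefore cannot improve the worst-case exponent $1/2$.

## 2 Related work

Biroli and Mézard (2023) and Biroli et al. (2024) introduced speciation times, and Li and Chen (2024) gave non-asymptotic bounds on the related critical windows. Achilli et al. (2026) treat classes with equal means, and find that speciation moves from signal amplitude $d^{-1/2}$ to $d^{-1/4}$. These works concern continuous time. Our lower bound comes from a discretization error in one feature, the variance, which becomes visible to the denoiser before another feature has speciated.

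Sabour et al. (2024), Hurault et al. (2026) and Claustre et al. (2026) optimize schedules for Gaussian targets. The variance lost by Euler steps on a Gaussian, and the arctangent variable in which this loss is simplest, are known from this line of work, and we use both. For a Gaussian target the loss changes the moments by $O(1/N)$ after $N$ steps. We show that in a mixture it can change them by a constant for polynomially large $N$.

For general data, Li et al. (2024) bound the total variation error of a first-order ODE sampler by $\tilde O(d/N)$ for large $N$. Li et al. (2025) obtain dimension-free rates for the stochastic sampler near isotropic Gaussian mixtures. Xun and Price (2026) prove that any algorithm needs $\tilde\Omega(\sqrt d)$ queries to an approximate score, using random codes, and Chen et al. (2026) match this with an adaptive predictor-corrector method. Our lower bound is specific to the Euler scheme, but it holds with the exact velocity, for a known law that does not change with $d$, and for a single macroscopic observable. Our upper bounds concern the plain Euler scheme on a fixed grid.

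The upper bounds borrow three ideas from statistics and coding. Gaussian mixtures have small metric entropy (Ghosal and van der Vaart, 2001). Hellinger distance controls the distance between denoisers up to logarithms (Jiang and Zhang, 2009). A small family of densities is dominated by a moderate multiple of one density (Shtarkov, 1987). We prove the versions that we need.

## 3 Results

### 3.1 Set up

For $B\ge1$, let $\mathcal F_B$ be the set of laws of $U+\sigma G$, where $|U|\le B$, $\sigma\in[0,B]$ is a constant, and $G\sim\mathcal N(0,1)$ is independent of $U$. Given a probability measure $\rho$ on $\mathcal F_B$, the data distribution is
$$\mu=\int\nu^{\otimes d}\,\rho(d\nu).\tag{1}$$
The GM distribution with centers $\pm(1,\dots,1)$ and the CW distribution of Aranguri et al. (2025) are cases in which $\rho$ has two atoms.

We use the interpolant of their three main theorems,
$$I_\tau=c_0(1-\tau)\xi+\tau a,\qquad \xi\sim\mathcal N(0,\mathrm{Id}_d),\quad a\sim\mu,$$
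with $\xi$ and $a$ independent, and its velocity $b_\tau(x)=\mathbb E[\dot I_\tau\mid I_\tau=x]$. The choice $c_0=1$ is variance preserving (VP) and $c_0=\sqrt d$ is variance exploding (VE).

A **schedule with $N$ steps** is a choice of $c_0>0$ and of a grid $0=\tau_0<\dots<\tau_N=1$. Piecewise linear time dilations are examples. The sampler is
$$X_0=c_0\xi,\qquad X_{n+1}=X_n+(\tau_{n+1}-\tau_n)\,b_{\tau_n}(X_n),\qquad \hat a=X_N .$$
A change of variables removes $c_0$. Let $P_t$ be the density of $\xi+ta$, and let $m_t(z)=\mathbb E[a\mid \xi+ta=z]$.

**Lemma 1.** *For $n<N$ put $t_n=\tau_n/(c_0(1-\tau_n))$ and $z_n=X_n/(c_0(1-\tau_n))$. Then, with $h_n=t_{n+1}-t_n$,*
$$z_0=\xi,\qquad z_{n+1}=z_n+h_n\,m_{t_n}(z_n),\qquad \hat a=m_{t_{N-1}}(z_{N-1}).\tag{2}$$

From now on we describe a schedule by its times $t_n$. Write $M_j(x)=\frac1d\sum_ix_i^j$ for a vector and $M_j(\nu)=\int x^j\,d\nu$ for a law. A sequence of schedules **captures the first $k$ moments** if, as $d\to\infty$, the vector $(M_j(\hat a))_{j\le k}$ converges in law to $(M_j(\nu))_{j\le k}$ with $\nu\sim\rho$. True samples have this limit. For the GM distribution, $k=2$ amounts to capturing the weight $p$ and the variance $\sigma^2$.

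### 3.2 A mixture of spins and Gaussians

Fix $k\ge3$. Let $\nu_*$ be a finitely supported law, with no atom at $0$, whose moments agree with those of $\mathcal N(0,1)$ up to order $k-1$ but not at order $k$. For $k=3$ one can take $\frac15\delta_2+\frac45\delta_{-1/2}$, and for $k=4$ the uniform law on $\{\pm1\}$. Appendix B gives an example for every $k$. For $p\in(0,1)$ let
$$\mu=p\,\nu_*^{\otimes d}+(1-p)\int_0^1\mathcal N(0,v\,\mathrm{Id}_d)\,dv .\tag{3}$$
This has the form (1), with $\rho$ independent of $d$. We call the first term the spin mode.

**Theorem 1 (Short schedules lose the spin mode).** *For the law (3) there are $c_*>0$, numbers $\varepsilon_d\to0$, and sets $\Omega_d\subset\mathbb R^d$ with $\mathbb P(\xi\in\Omega_d)\to1$ such that the following holds. For every $\xi\in\Omega_d$ and every schedule with*
$$N\le c_*\Big(\frac d{\log d}\Big)^{\frac12-\frac1k}$$
*steps, there is $\lambda\in[0,1]$ with $\|\hat a-\lambda\xi\|_\infty\le\varepsilon_d$. In particular, such schedules do not capture the first $k$ moments.*

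The set $\Omega_d$ does not depend on the schedule. The theorem therefore also covers step sizes chosen along the trajectory by any rule.

**Origin of the exponent.** The spin mode differs from $\mathcal N(0,\mathrm{Id})$ only from the $k$-th moment on, so its shape emerges at $t\approx d^{-1/(2k)}$. Before that time, the denoiser recognizes the mode only through $|z|^2/d$, which it reads with precision about $d^{-1/2}$. However $N$ Euler steps are placed, they leave a deficit of order at least $t^2/N$ in this quantity. If the deficit becomes visible first, the denoiser attributes the sample to a Gaussian of slightly smaller variance, and it never revises this decision. Avoiding this requires $d^{-1/k}/N\lesssim d^{-1/2}$.

### 3.3 Geometric dilation

We next show that no law of the form (1) costs more, up to logarithms. Given $\eta>0$ and $T\ge1$, consider
$$t_n=\min\Big\{T,\ \frac{(1+\eta)^n-1}{\sqrt d}\Big\},\tag{4}$$
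stopped when it first reaches $T$ and followed by the last step of (2).

**Theorem 2 (Geometric dilation captures the first $k$ moments).** *Let $k\ge2$. There are $A=A(k)$ and $C_*=C_*(k,B)$ with the following property. Fix $T\ge1$ and use (4) with $\eta=d^{-1/2+1/k}(\log d)^{-A}$, so that for large $d$*
$$N\le d^{\frac12-\frac1k}(\log d)^{A+1}.$$
*Then for every $\rho$ on $\mathcal F_B$ there is a coupling of $\hat a$ with $\nu\sim\rho$ such that*
$$\mathbb P\Big(\max_{j\le k}|M_j(\hat a)-M_j(\nu)|>C_*/T\Big)\longrightarrow0$$
*as $d\to\infty$, uniformly in $\rho$.*

Letting $T$ grow slowly enough with $d$ gives one sequence of schedules that captures the first $k$ moments for all $\rho$ on $\mathcal F_B$. Together with Theorem 1, this identifies the worst-case exponent of $d$.

| Moments captured | $2$ | $3$ | $4$ | $k$ |
|---|---|---|---|---|
| Optimal exponent | $0$ | $1/6$ | $1/4$ | $1/2-1/k$ |

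The proof has two phases. In the first, which ends just after $t=d^{-1/(2k)}$, the sampler is accurate in total variation and selects the first $k$ moments with the correct law. In the second it may be far from $P_t$ in total variation, but it retains the moments it has selected. The first phase rests on the following bound, which holds for general grids.

**Theorem 3 (Total variation error).** *There is an absolute constant $A_0$ such that, for all $B,T\ge1$ and $d\ge d_0(B,T)$, the following holds for every $\rho$ on $\mathcal F_B$. If a deterministic grid $0=t_0<\dots<t_n\le T$ satisfies $h_j\le\eta\,(t_j+d^{-1/2})$ for all $j<n$, then*
$$\mathrm{TV}\big(\mathrm{Law}(z_n),P_{t_n}\big)\le(\log d)^{A_0}\Big(\eta+\sqrt d\sum_{j<n}h_j^2+\frac1d\Big).$$

The difficulty in both phases is that $\rho$ is arbitrary. Where two very different laws $\nu$ explain the current point equally well, the velocity can have a derivative of order $d$. We control the cumulative effect of such points by a volume argument along the discrete trajectory (Lemma 7).

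### 3.4 Connection with constant denoising and DDIM

**Constant denoising.** Run the VP interpolant with constant step $\Delta\tau$ until the first time $t=t_n\ge T$, and then jump to $\tau=1$. Here $h_j\le C\Delta\tau$, so Theorem 3 gives an error tending to zero when $1/\Delta\tau\ge\sqrt d\,(\log d)^{A_0+1}$. The output is then close in total variation to
$$m_t(\xi+ta)=a+\big(\xi-\mathbb E[\xi\mid\xi+ta]\big)/t .$$
By Hölder's inequality, each empirical moment of this vector is within $O(1/T)$ of that of $a$ in mean. So constant denoising reaches every moment in $\sqrt d\,\mathrm{polylog}\,d$ steps. By Theorem 1, for each $\varepsilon>0$ there is a fixed law on which no schedule does so in $d^{1/2-\varepsilon}$ steps.

**DDIM and scope.** For any interpolant $\alpha_\tau\xi+\beta_\tau a$, the DDIM update (Song et al., 2021) is exactly (2), with $z=X/\alpha$ and $t=\beta/\alpha$. Our results therefore cover DDIM, started from pure noise, for every monotone noise schedule. They do not cover plain Euler steps on a curved interpolant, higher-order solvers, or stochastic samplers. We also leave open the exact power of $\log d$.

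## A General results

Throughout, $d$ is large and $c,C$ are positive constants, independent of $d$, that may change from line to line. We write $\varphi_v$ for the density of $\mathcal N(0,v)$ and $\varphi=\varphi_1$. The Hermite polynomials $\mathrm{He}_j$ are monic, so that $\int\mathrm{He}_j(x+y)\varphi(x)dx=y^j$.

The Hellinger distance is $H(q,q')=\|\sqrt q-\sqrt{q'}\|_{L^2}$. We use $\int\sqrt{qq'}=1-H^2/2$ and the Cauchy–Schwarz bound
$$\Big|\int f\,(q-q')\Big|\le H(q,q')\Big(2\int f^2(q+q')\Big)^{1/2}.\tag{5}$$

*Proof of Lemma 1.* Since $\dot I_\tau=(a-I_\tau)/(1-\tau)$, one step reads
$$X_{n+1}=\frac{1-\tau_{n+1}}{1-\tau_n}X_n+\frac{\tau_{n+1}-\tau_n}{1-\tau_n}\,m_{t_n}(z_n).$$
For $n=N-1$ this is the formula for $\hat a$. Otherwise divide by $c_0(1-\tau_{n+1})$. ∎

Let $p_t^\nu$ and $m_t^\nu$ be the one-dimensional versions of $P_t$ and $m_t$ for the data law $\nu$. Differentiating $p^\nu_t(x)=\int\varphi(x-ta)\nu(da)$ gives
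$$\partial_x\log p^\nu_t=-x+t\,m_t^\nu,\qquad \partial_xm^\nu_t=t\operatorname{Var}(a\mid x)\ge0,\qquad \partial_tp_t^\nu+\partial_x(m_t^\nu p_t^\nu)=0 .\tag{6}$$

**Lemma 2.** *Fix $B,T\ge1$. For $\nu\in\mathcal F_B$ and $t\in[0,T]$, the functions $\log p_t^\nu$ and $m_t^\nu$ extend analytically to the strip $|\operatorname{Im}x|\le1/(BT)$. There, uniformly in $\nu$ and $t$,*
$$|p_t^\nu(x)|\le Ce^{-c(\operatorname{Re}x)^2},\qquad |m_t^\nu(x)|\le C(1+|x|),\qquad|\partial_xm_t^\nu(x)|\le C,$$
*and every derivative of order $j\ge0$ in $(t,x)$ of $\log p^\nu_t$ or $m^\nu_t$ is at most $C_j(1+|x|)^{j+2}$ in modulus.*

*Proof.* Put $\Sigma=1+t^2\sigma^2$, $\Psi=(txU-t^2U^2/2)/\Sigma$ and $Z=\mathbb Ee^\Psi$. Then
$$p_t^\nu(x)=\varphi_\Sigma(x)Z,\qquad m_t^\nu(x)=\frac{t\sigma^2x+\mathbb E[Ue^\Psi]/Z}{\Sigma}.$$
On the strip $|\operatorname{Im}\Psi|\le1$, so $\operatorname{Re}Z\ge\frac12\mathbb E|e^\Psi|$. Hence $\log Z$ is analytic, and $|\mathbb E[Ve^\Psi]/Z|\le2\sup|V|$ for any bounded $V$. Derivatives of $\log Z$ and of $\mathbb E[Ue^\Psi]/Z$ are polynomials in such averages, with $V$ a product of $U$ and derivatives of $\Psi$. The bounds follow because $\partial_x\Psi$ is bounded, while $\Psi$ and each of its derivatives are $O(1+|x|)$. ∎

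Let $x_d=2\sqrt{\log d}$. In the next lemma, $L$ stands for $C(\log d)^{b'}$ with $b'$ depending only on $b$.

**Lemma 3.** *Fix $\zeta,C_1,b>0$. Let $\mathcal A$ be the class of functions that are analytic on $|\operatorname{Im}x|<\zeta$, real on $\mathbb R$, and satisfy $|f(x)|\le C_1(1+|x|)^b$. Every subset of $\mathcal A$, or of $\mathcal A\times\mathcal A$, contains a $d^{-2}$-net of size at most $e^L$ for the supremum norm on $[-x_d,x_d]$. Moreover, with probability at least $1-C/d$, we have $\|\xi\|_\infty\le x_d$ and, for all $f\in\mathcal A$,*
$$\Big|\sum_if(\xi_i)-d\int f\varphi\Big|\le L\Big(1+\big(d\textstyle\int f^2\varphi\big)^{1/2}\Big),\tag{7}$$
$$\sum_if(\xi_i)\le d\log\int e^f\varphi+L.\tag{8}$$

*Proof.* Cover $[-x_d,x_d]$ by $O(x_d)$ intervals of half-length $\zeta/4$. On each interval, Cauchy's estimate bounds the $j$-th Taylor term at the center by $Cx_d^b2^{-j}$. Keep $O(\log d)$ terms and round each to precision $d^{-3}$. This partitions $\mathcal A$ into $\exp(C\log^{5/2}d)$ cells of diameter at most $d^{-2}$, which gives the nets.

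We have $\mathbb P(\|\xi\|_\infty>x_d)\le2/d$. Let $\chi$ be the indicator of $[-x_d,x_d]$. For each $f$ in a net of $\mathcal A$, apply Bernstein's inequality to $\sum_i(f\chi)(\xi_i)$ and Markov's inequality to $\prod_i(e^f\chi)(\xi_i)$, each with failure probability $1/(d\,|\mathrm{net}|)$. A union bound gives (7) and (8) on the net, with the integrals restricted to $[-x_d,x_d]$. Passing to a general $f$ costs at most $L$. Removing the restriction only increases the right sides, and changes the left side of (7) by $d\int_{|x|>x_d}|f|\varphi=o(1)$ at most. ∎

## B Short schedules fail at capturing the spin mode

In this section we prove Theorem 1. Constants depend only on $k$, $\nu_*$ and $p$.

To construct $\nu_*$ for general $k$, start from the Gauss–Hermite quadrature with an even number of nodes, at least $k+1$. It has positive weights, has no node at $0$, and matches the Gaussian moments through order $k$. Now add a small multiple of the signed weights of a $k$-th divided difference on $k+1$ of the nodes. This changes the $k$-th moment and no lower one.

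**The denoiser.** Write $p^*_t,m^*_t$ for $p_t^{\nu_*},m_t^{\nu_*}$, and put
$$\ell_t=\log\frac{p_t^*}{\varphi_{1+t^2}},\qquad\gamma_t=\frac t{1+t^2},\qquad u_t(x)=m^*_t(x)-\gamma_tx .$$
By (6), $t\,u_t=\partial_x\ell_t$. Since $\partial_t^jp^\nu_t|_{t=0}=M_j(\nu)\,\mathrm{He}_j\,\varphi$, the $t$-derivatives of $\ell_t$ of order less than $k$ vanish at $t=0$. Set $b=k+3$. Taylor's theorem and Lemma 2 give, on any bounded range of $t$,
$$|\partial_x\ell_t(x)|\le Ct^k(1+|x|)^b.\tag{9}$$
Use this for $t\le1$ and the boundedness of $m^*_t$ for $t>1$. For all $t\ge0$ and $1\le R\le\sqrt{1+t^2}$ we get
$$|u_t(Ry)|\le C\min(t,1)^{k-1}(1+|y|)^b.\tag{10}$$

Let $w_t(z)$ be the posterior probability of the spin mode. With $u_t$ acting on each coordinate,
$$m_t(z)=g_t(z)\,z+w_t(z)\,u_t(z),\qquad g_t=w_t\gamma_t+(1-w_t)\,\mathbb E\Big[\frac{tv}{1+t^2v}\,\Big|\,z,\ \text{Gaussian mode}\Big].$$
We claim that
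$$\max\Big(w_t,\frac1{9d}\Big)\gamma_t\le g_t\le\gamma_t .\tag{11}$$
Only the bound involving $1/(9d)$ needs proof. The posterior density of $v$ has logarithmic derivative at least $-dt^2/2$. Put $v_0=1/(d(1+t^2))$. The posterior mass of $[v_0/2,v_0]$ is then at least $e^{-1/4}$ times that of $[0,v_0/2]$. So $v\ge v_0/2$ with posterior probability at least $1/3$, and in that case $tv/(1+t^2v)\ge\gamma_t/(3d)$.

The next lemma says that the denoiser rejects the spin mode at any nearly Gaussian vector whose norm is slightly too small. Define
$$\epsilon=\sqrt{\frac{\log d}d},\qquad \delta(y)=\max_i\frac{|y_i-\xi_i|}{(1+|\xi_i|)^b}.$$

**Lemma 4.** *There are $A_1,c_1>0$ and sets $\Omega_d\subset[-x_d,x_d]^d$, of probability tending to one, such that the following holds for $\xi\in\Omega_d$. Let $t>0$, $1\le R\le\sqrt{1+t^2}$ and $\theta=1-R^2/(1+t^2)$. If*
$$\theta\ge A_1\epsilon,\qquad\delta(y)\le c_1\theta,\qquad\|y-\xi\|_\infty\le1,$$
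*then $w_t(Ry)\le d^{-4}/(1+t)$.*

*Proof.* We include in $\Omega_d$ the condition $\sum_i(1+|\xi_i|)^{2b}\le Cd$. It implies $|y|^2\le Cd$ and $|y-\xi|\le C\delta(y)\sqrt d$.

Write $R^2=1+t^2v_R$ with $v_R\in[0,1]$. The set of $v\in[0,1]$ with $|v-v_R|\le v_0$ has length at least $v_0$. For these $v$, the variance $\Sigma=1+t^2v$ is within $1/d$ of $R^2$, and $|\partial_\Sigma\log\varphi_\Sigma^{\otimes d}(Ry)|\le Cd$. So the Gaussian mode has likelihood at least $cv_0\varphi_{R^2}^{\otimes d}(Ry)$. Therefore
$$w_t(Ry)\le Cd(1+t^2)\exp\Big(\sum_if(y_i)\Big),\qquad f(x)=\log\frac{R\,p_t^*(Rx)}{\varphi(x)}.\tag{12}$$

*Large $t$.* Let $S$ be the support of $\nu_*$. As $S$ is finite and $0\notin S$,
$$c_S=\min_{\lambda\in[0,2]}\int\operatorname{dist}(\lambda x,S)^2\varphi(x)\,dx>0 .$$
By the uniform law of large numbers, we may require on $\Omega_d$ that $\sum_i\operatorname{dist}(\lambda\xi_i,S)^2\ge c_Sd/2$ for all $\lambda\in[0,2]$. If $c_1$ is small, the same holds for $y$ with $c_Sd/4$. For $t\ge1$ and $\lambda=R/t$,
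$$f(x)\le\log R+\frac{x^2}2-\frac{t^2}2\operatorname{dist}(\lambda x,S)^2 .$$
Thus $\sum_if(y_i)\le d(\log2t+C-c_St^2/8)\le-dt$ for all $t$ above a constant $T_1$. For these $t$ the claim follows from (12).

*Bounded $t$.* Let $t\le T_1$ and $\Delta=\theta+t^k$. The function $e^f\varphi$ is the density of $(G+ta)/R$, with $G\sim\mathcal N(0,1)$ and $a\sim\nu_*$ independent. Let $H$ be its Hellinger distance from $\varphi$. By (5), its first $k$ moments, and hence its first $k$ cumulants, are within $CH$ of those of $\varphi$. Its variance is $1/(1-\theta)\ge1+\theta$, and its $k$-th cumulant is $(t/R)^k$ times the nonzero $k$-th cumulant of $\nu_*$. It follows that $H\ge c\Delta$.

Next, $\mathbb E\exp(\frac12\sum_if(\xi_i))=(1-H^2/2)^d\le e^{-dH^2/2}$. For fixed $(t,R)$, Markov's inequality gives $\sum_if(\xi_i)\le-cd\Delta^2+10\log d$ outside probability $d^{-5}$. Apply this on a $d^{-2}$-net of the admissible pairs $(t,R)$, which has $O(d^4)$ points. The quantity $\Delta$ is Lipschitz in $(t,R)$, and by Lemma 2 so is $f(x)$, with a polylogarithmic constant when $|x|\le x_d$. We may therefore require on $\Omega_d$ that, for all admissible $(t,R)$,
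$$\sum_if(\xi_i)\le-cd\Delta^2+11\log d .$$

Finally, $f(x)=\frac12\log(1-\theta)+\theta x^2/2+\ell_t(Rx)$, so $|f'(x)|\le C\Delta(1+|x|)^b$ by (9). Hence
$$\sum_i|f(y_i)-f(\xi_i)|\le Cd\Delta\,\delta(y)\le Cc_1d\Delta^2 .$$
For small $c_1$ we obtain $\sum_if(y_i)\le(11-cA_1^2)\log d$. Taking $A_1$ large and using (12) completes the proof. ∎

*Proof of Theorem 1.* Fix $\xi\in\Omega_d$ and a schedule with $N\le\bar N:=c_*\epsilon^{2/k-1}$. Let $g_n,w_n$ be the values of $g,w$ at $(t_n,z_n)$. We separate the radial part of the motion by setting
$$R_0=1,\qquad R_{n+1}=(1+h_ng_n)R_n,\qquad y_n=z_n/R_n .$$
Then $y_0=\xi$ and $y_{n+1}-y_n=h_nw_nu_{t_n}(z_n)/R_{n+1}$, which vanishes for $n=0$. For $n\ge1$, (11) gives
$$\frac{h_nw_n}{R_{n+1}}\le\min\Big\{h_n,\ \frac1{\gamma_{t_n}},\ \frac{9dw_n}{\gamma_{t_n}}\Big\}.$$
So by (10), as long as $\|y_n-\xi\|_\infty\le1$,
$$\delta(y_{n+1})-\delta(y_n)\le C\min\big\{t_n^{k-1}h_n,\ t_n^{k-2},\ d(1+t_n)w_n\big\}.\tag{13}$$

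**Loss of variance.** Let $\phi_n=\arctan t_n$ and $\theta_n=1-R_n^2/(1+t_n^2)$. By (11),
$$1\le1+h_ng_n\le\frac{1+t_nt_{n+1}}{1+t_n^2}=\sqrt{\frac{1+t_{n+1}^2}{1+t_n^2}}\,\cos(\phi_{n+1}-\phi_n).$$
We have $\cos^2x\le e^{-x^2}$ on $[0,\pi/2]$, and $\sum_{j<n}(\phi_{j+1}-\phi_j)^2\ge\phi_n^2/\bar N$. Hence
$$\theta_n\ge1-e^{-\phi_n^2/\bar N}\ge\frac{\min(t_n,1)^2}{4\bar N}.\tag{14}$$
Define $s=(4A_1\bar N\epsilon)^{1/2}=(4A_1c_*)^{1/2}\epsilon^{1/k}$. Then $\theta_n\ge A_1\epsilon$ whenever $t_n\ge s$. Also
$$\bar Ns^{k-2}=c_*(4A_1c_*)^{k/2-1},$$
which is as small as we wish when $c_*$ is small.

We prove by induction on $n$ that $\|y_n-\xi\|_\infty\le1$, and that $w_n\le d^{-4}/(1+t_n)$ if $t_n\ge s$. Assume this for all $j<n$ and sum (13) over $j<n$.

**First phase.** By the first bound in (13), the steps with $t_j<s$ contribute at most $Cs^{k-1}t_n$ to $\delta(y_n)$. They also contribute at most $Cs^{k-2}$. Indeed, all but the last of them end before time $s$ and together contribute at most $Cs^k$, and the last is covered by the second bound in (13). If $t_n\ge s$, these two estimates and (14) bound the contribution by
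$$Cs^{k-2}\min(t_n,1)^2\le4C\bar Ns^{k-2}\theta_n\le c_1\theta_n/2,$$
provided that $c_*$ is small.

**Second phase.** By the induction hypothesis and the third bound in (13), the steps with $t_j\ge s$ contribute at most $C\bar Nd^{-3}\le d^{-2}$.

In all cases $\delta(y_n)\le Cs^{k-2}+d^{-2}$, which is polynomially small in $d$. As $\|\xi\|_\infty\le x_d$, this gives $\|y_n-\xi\|_\infty=o(1)$. If $t_n\ge s$ we also have $\delta(y_n)\le c_1\theta_n$, so Lemma 4 bounds $w_n$. This closes the induction.

For $n=N-1$, the output is $\hat a=\lambda y_n+w_nu_{t_n}(z_n)$, where $\lambda=g_nR_n\le\gamma_{t_n}\sqrt{1+t_n^2}\le1$. By (10), the second term has supremum norm at most $C(s^{k-1}+d^{-4})x_d^b$. Hence $\|\hat a-\lambda\xi\|_\infty\to0$, uniformly over $\Omega_d$ and over schedules.

It follows that the $k$-th cumulant of the empirical law of the coordinates of $\hat a$ tends to $0$ in probability. This cumulant is a polynomial in $M_1,\dots,M_k$, and for $\nu\sim\rho$ it is a nonzero constant with probability $p$. So the first $k$ moments are not captured. ∎

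## C Discretization error for exchangeable data

In this section we prove Theorem 3, together with an estimate that remains useful when the total variation error is large. Fix $k\ge2$, $B$ and $T$; for Theorem 3 take $k=2$. Constants depend only on these three. The letter $L$ denotes a quantity $C(\log d)^b$ that may change from line to line, with $b$ depending only on $k$.

Put
$$\bar t_n=t_n+d^{-1/2},\qquad\eta_n=h_n/\bar t_n\le\eta,\qquad S_n=\sum_{j<n}h_j^2 .$$
We assume that $\eta$ is below a sufficiently large negative power of $\log d$, since otherwise Theorem 3 is trivial. Note that
$$\sum_j\eta_j\le2\sum_j\log(\bar t_{j+1}/\bar t_j)\le L.\tag{15}$$

**One-site maps.** Let $\pi_n$ be the posterior law of $\nu$ at $(t_n,z_n)$, with density $\prod_ip^\nu_{t_n}(z_{n,i})/P_{t_n}(z_n)$ with respect to $\rho$. Write $\langle\cdot\rangle$ for the average over $\nu\sim\pi_n$, and $\bar m_n(x)=\langle m_{t_n}^\nu(x)\rangle$. Then $m_{t_n}(z_n)_i=\bar m_n(z_{n,i})$. So all coordinates are moved by the same random map:
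$$z_{n,i}=F_n(\xi_i),\qquad F_0=\mathrm{id},\qquad F_{n+1}=(\mathrm{id}+h_n\bar m_n)\circ F_n .$$

Let $\mathcal M$ be the deterministic set of all finite compositions of maps $\mathrm{id}+h\int m_t^\nu\,\pi(d\nu)$, where $t\le T$ and $\pi$ are arbitrary and the steps $h\ge0$ sum to at most $T$. It contains every $F_n$. Inside the strip of Lemma 2, each factor multiplies $|\operatorname{Im}x|$ and $1+|x|$ by at most $1+Ch$. Its derivative has modulus at most $1+Ch$, and is at least $1$ on $\mathbb R$. Hence there is a fixed strip on which every $F\in\mathcal M$ is analytic, takes values in the strip of half the width in Lemma 2, and satisfies
$$|F(x)|\le C(1+|x|),\qquad|F'|+|F''|\le C,\qquad\operatorname{Re}F'\ge\tfrac12,\qquad F'\ge1\text{ on }\mathbb R.\tag{16}$$
The bounds on $F''$ and $\operatorname{Re}F'$ come from Cauchy's estimate after shrinking the strip.

Let $q_n$ be the image of $\varphi$ under $F_n$, so that $q_n\circ F_n=\varphi/F_n'$. Its moments are bounded by (16). Define
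$$H_n^\nu=H(q_n,p^\nu_{t_n}),\qquad Q_n=1+d\,\langle(H^\nu_n)^2\rangle,\qquad G_n=\sum_i\operatorname{Var}_{\pi_n}\!\big(m^\nu_{t_n}(z_{n,i})\big),$$
$$K_n=\sum_i\log q_n(z_{n,i})-\log P_{t_n}(z_n).$$
Note that $K_0=0$. We also need the one-site log-likelihood ratio and the one-site local error,
$$f_n^\nu=\Big(\log\frac{p^\nu_{t_n}}{q_n}\Big)\circ F_n=\log p^\nu_{t_n}\circ F_n+\log F_n'-\log\varphi,$$
$$\psi_n^\nu(x)=\log p^\nu_{t_{n+1}}\big(x+h_nm^\nu_{t_n}(x)\big)+\log\big(1+h_n\partial_xm^\nu_{t_n}(x)\big)-\log p^\nu_{t_n}(x).$$
As a function of $h_n$, the quantity $\psi_n^\nu$ vanishes at $0$ together with its first derivative, by the last identity in (6). Lemma 2 then gives $|\psi_n^\nu(x)|\le Ch_n^2(1+|x|)^b$ on the half-width strip.

It follows that the functions
$$f^\nu_n/2,\quad (\partial_xf_n^\nu)^2,\quad h_n^{-2}\psi_n^\nu\circ F_n,\quad\mathrm{He}_j\circ F_n,\quad(\bar m_n\circ F_n)^j\qquad(j\le k),$$
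as well as $F$ and $F'$ for $F\in\mathcal M$, all lie in one deterministic class $\mathcal A$ as in Lemma 3. Let $\Omega$ be the event of that lemma. Since (7) and (8) hold for the whole class, they apply to these functions even though $F_n$ and $\pi_n$ depend on $\xi$.

**Lemma 5.** *On $\Omega$, for every $n$, we have $Q_n\le K_n+L$ and $\bar t_n^{\,2}G_n\le LQ_n$.*

*Proof.* We drop the index $n$. Applying (8) to $f^\nu/2$ gives $\sum_if^\nu(\xi_i)\le-d(H^\nu)^2+L$. Since $d\pi/d\rho=\exp(K+\sum_if^\nu(\xi_i))$,
$$0\le\mathrm{KL}(\pi\,\|\,\rho)\le K-d\langle(H^\nu)^2\rangle+L .$$
This is the first claim.

For the second, fix $\nu$, write $f=f^\nu$, and let $u=(e^{f/2}-1)\sqrt\varphi$. A change of variables gives $\|u\|_2=H^\nu$, and differentiation gives
$$f'\sqrt\varphi=2u'-(f'-x)u .$$
On $\mathbb R$ we have $|f'-x|\le C(1+|x|)$. By Lemma 2 and (16), $u$ is analytic on a fixed strip, where $|u(x)|\le Ce^{-c(\operatorname{Re}x)^2}$. Shifting the contour shows that its Fourier transform satisfies $|\hat u(\omega)|\le Ce^{-c|\omega|}$. Splitting the integrals at $|x|=C\sqrt{\log d}$ and at $|\omega|=C\log d$, we obtain
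$$\|(1+|x|)u\|_2+\|u'\|_2\le L\|u\|_2+1/d .$$
Thus $\int(f')^2\varphi\le L((H^\nu)^2+d^{-2})$. Splitting at $x_d$ also gives $\int(f')^4\varphi\le L\int(f')^2\varphi+Ld^{-2}$. Applying (7) to $(f')^2$ now yields
$$\sum_if'(\xi_i)^2\le L\big(1+d(H^\nu)^2\big).$$

By (6), $\partial_xf^\nu(\xi_i)$ equals $tF'(\xi_i)\,m^\nu_t(z_i)$ plus a term that does not depend on $\nu$. As $F'\ge1$,
$$t^2G\le\sum_i\operatorname{Var}_\pi\big(\partial_xf^\nu(\xi_i)\big)\le LQ .$$
Finally $G\le Ld$ because $|z_i|\le L$, so $t$ may be replaced by $\bar t$. ∎

**Lemma 6.** *Put $V_n=h_nt_nG_n$. On $\Omega$,*
$$K_{n+1}-K_n\le V_n+L\big(\eta_n^2Q_n+h_n^2\sqrt{dQ_n}+dh_n^4\big).$$

*Proof.* We drop the index $n$ and write $t_+,z^+$ for the next time and point. By definition,
$$K_n-K_{n+1}=\log\Big\langle\prod_i\frac{p^\nu_{t_+}(z_i^+)}{p^\nu_t(z_i)}\Big\rangle+\sum_i\log\big(1+h\,\partial_x\bar m(z_i)\big).$$
Put $y_i^\nu=z_i+hm_t^\nu(z_i)$ and $\Delta_i^\nu=\bar m(z_i)-m^\nu_t(z_i)$, so that $z_i^+=y_i^\nu+h\Delta_i^\nu$. Jensen's inequality, applied to both terms, gives
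$$K_n-K_{n+1}\ge\sum_i\big\langle\psi^\nu(z_i)+\log p_{t_+}^\nu(z_i^+)-\log p^\nu_{t_+}(y_i^\nu)\big\rangle.\tag{17}$$

By (6) we have $\partial_x^2\log p^\nu_{t_+}\ge-1$, and
$$\partial_x\log p_{t_+}^\nu(y_i^\nu)=-z_i+t\,m_t^\nu(z_i)+t_+e_i^\nu,\qquad e^\nu_i=m^\nu_{t_+}(y_i^\nu)-m_t^\nu(z_i).$$
Lemma 2 gives $|e_i^\nu|\le Lh$. Moreover,
$$\langle\Delta_i^\nu\rangle=0,\qquad\sum_i\langle(\Delta_i^\nu)^2\rangle=G,\qquad\sum_i\langle\Delta^\nu_i\,m^\nu_t(z_i)\rangle=-G .$$
By Taylor's theorem, the last two terms in (17) therefore sum to at least
$$-htG-\tfrac12h^2G-Lh^2t_+\sqrt{dG}\ \ge\ -V-L\eta_n^2Q-Lh^2\sqrt{dQ}.$$
Here we used Lemma 5 and $t_+\le2\bar t$.

It remains to bound the terms $\psi^\nu$. The function $e^{\psi^\nu}p_t^\nu$ is the pullback of $p^\nu_{t_+}$ by $\mathrm{id}+hm^\nu_t$, so it is a probability density with Gaussian tails. Hence
$$-\int\psi^\nu p_t^\nu=\int(e^{\psi^\nu}-1-\psi^\nu)\,p_t^\nu\le\frac12\int(\psi^\nu)^2(1+e^{\psi^\nu})\,p_t^\nu\le Ch^4 .$$
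By (5), $\int\psi^\nu q\ge-Ch^4-Ch^2H^\nu$. By (7), $\sum_i\psi^\nu(z_i)\ge d\int\psi^\nu q-Lh^2\sqrt d$. Averaging over $\nu$ and using $d\langle H^\nu\rangle\le\sqrt{dQ}$ completes the proof. ∎

Lemma 5 only gives $V_n\le L\eta_nQ_n$, and inserting this in Grönwall's inequality would lose a factor $e^L$. The next lemma avoids the loss. Each $V_n$ expands volume beyond the product of the one-site expansions, and the total excess is limited by the size of $\mathcal M$.

**Lemma 7.** *The vector $z_n$ has a density $\hat P_n$, and*
$$\log\frac{\hat P_n}{P_{t_n}}(z_n)=K_n-J_n,\qquad\text{where}\quad J_0=0,\quad J_{n+1}-J_n\ge\log\Big(1+\frac{V_n}{1+Ch_n}\Big).$$
*With probability at least $1-C/d$, we have $J_n\le L$ for all $n$.*

*Proof.* Differentiating the posterior and using (6), the Jacobian matrix of step $n$ is $D+h_nt_n\Gamma$. Here $D=\operatorname{diag}(1+h_n\partial_x\bar m_n(z_{n,i}))$, and $\Gamma$ is the covariance matrix under $\pi_n$ of the vector $(m^\nu_{t_n}(z_{n,i}))_i$. The Jacobian matrix is symmetric and at least $\mathrm{Id}$ at every point, so the step is a diffeomorphism.

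We have $\operatorname{tr}\Gamma=G_n$ and $\mathrm{Id}\preceq D\preceq(1+Ch_n)\mathrm{Id}$. Since $\det(\mathrm{Id}+E)\ge1+\operatorname{tr}E$ for $E\succeq0$,
$$J_{n+1}-J_n:=\log\frac{\det(D+h_nt_n\Gamma)}{\det D}\ge\log\Big(1+\frac{V_n}{1+Ch_n}\Big).$$
The factors $\det D$ of the first $n$ steps multiply to $\prod_iF_n'(\xi_i)$. The change of variables formula therefore gives
$$\hat P_n(z_n)=e^{-J_n}\prod_iq_n(z_{n,i}),$$
which is the stated identity.

By Lemma 3, choose a subset $\mathcal M^\circ\subset\mathcal M$ of size at most $e^L$ that approximates every pair $(F,F')$ within $d^{-2}$ on $[-x_d,x_d]$. For $F^\circ\in\mathcal M^\circ$, let $q^\circ$ be the image of $\varphi$ under $F^\circ$. Let $\bar P$ be the average of the densities $(q^\circ)^{\otimes d}$ over $\mathcal M^\circ$. This is a deterministic probability density.

Suppose that $\|\xi\|_\infty\le x_d$, and let $F^\circ$ approximate $F_n$. Since $(F^\circ)'\ge1$, the point $(F^\circ)^{-1}(z_{n,i})$ is within $d^{-2}$ of $\xi_i$. With (16), this gives $|\log q_n(z_{n,i})-\log q^\circ(z_{n,i})|\le Ld^{-2}$. Hence $\prod_iq_n(z_{n,i})\le2|\mathcal M^\circ|\,\bar P(z_n)$, and
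$$\mathbb E\big[e^{J_n}\mathbf 1_{\|\xi\|_\infty\le x_d}\big]\le2|\mathcal M^\circ|\ \mathbb E\,\frac{\bar P(z_n)}{\hat P_n(z_n)}\le2e^L .$$
Apply Markov's inequality at the last index. This suffices because $J_n$ is nondecreasing. ∎

*Proof of Theorem 3.* Let $\Omega'$ be the intersection of $\Omega$ with the event of Lemma 7. It has probability at least $1-C/d$, and we work on it. Let $Q_n^*=\max_{j\le n}Q_j$.

The inequality $y\le(1+y)\log(1+y)$ and Lemma 7 give
$$V_j\le(1+Ch_j+V_j)(J_{j+1}-J_j).$$
By Lemma 5, $Ch_j+V_j\le L\eta Q_n^*$ for $j\le n$. Since $J_n\le L$, summing gives
$$\sum_{j<n}V_j\le J_n+L\eta Q_n^* .$$
Now sum Lemma 6, using (15) and $\sum_{j<n}h_j^4\le S_n^2$:
$$K_n-J_n\le L\big(\eta Q_n^*+S_n\sqrt{dQ_n^*}+dS_n^2\big).\tag{18}$$

The right side of (18) is nondecreasing in $n$, and $Q_n\le K_n-J_n+L$ by Lemmas 5 and 7. So $Q^*_n$ is at most $L$ plus this right side. Our assumption on $\eta$ ensures $L\eta\le1/4$, and $LS_n\sqrt{dQ_n^*}\le Q_n^*/4+L^2dS_n^2$. We conclude that on $\Omega'$, for all $n$,
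$$Q_n^*\le L(1+dS_n^2),\qquad\text{and hence}\qquad\langle H_n^\nu\rangle\le L\big(d^{-1/2}+S_n\big).\tag{19}$$

For the theorem we may assume $\sqrt dS_n\le1$. Then (18) and (19) give $K_n-J_n\le L(\eta+\sqrt dS_n)$ on $\Omega'$. By Lemma 7,
$$\mathrm{TV}(\hat P_n,P_{t_n})=\mathbb E\big(1-e^{-(K_n-J_n)}\big)_+\le\frac Cd+L\big(\eta+\sqrt dS_n\big).\qquad∎$$

## D Geometric dilation captures the first $k$ moments

*Proof of Theorem 2.* We keep the notation of Appendix C and work on $\Omega'$. The exponents hidden in $L$ do not depend on $A$, and we choose $A$ so that $A/3$ exceeds all of them and $A_0$. Every estimate below is uniform in $\rho$.

The grid (4) satisfies $h_n\le\eta\bar t_n$, so $S_n\le\eta\bar t_n^{\,2}$. For large $d$ it has
$$N\le2+\frac{\log(1+T\sqrt d)}{\log(1+\eta)}\le\frac{\log d}\eta$$
steps. Let $s=d^{-1/(2k)}(\log d)^{A/3}$, and let $n_1$ be the first index with $t_{n_1}\ge s$. Then $t_{n_1}\le2s$.

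For $1\le j\le k$ we follow
$$W_{j,n}=\int\mathrm{He}_j\,q_n,\qquad Y_{j,n}=t_n^{-j}\,W_{j,n}.$$
Since $\int\mathrm{He}_j\,p_t^\nu=t^jM_j(\nu)$, the quantity $Y_{j,n}$ estimates the $j$-th moment of the final sample.

**First phase.** Theorem 3 gives
$$\mathrm{TV}(\hat P_{n_1},P_{t_{n_1}})\le L\big(\eta+\sqrt d\,\eta s^2+1/d\big)\le L(\log d)^{-A/3}\to0 .$$
Draw $\nu\sim\rho$, $a\sim\nu^{\otimes d}$, and an independent standard Gaussian vector $\xi'$. We can couple these with the sampler so that $z_{n_1}=\xi'+t_{n_1}a$ with probability tending to one.

Given $\nu$, the average $t_{n_1}^{-j}\frac1d\sum_i\mathrm{He}_j(\xi_i'+t_{n_1}a_i)$ has mean $M_j(\nu)$ and variance at most $Cs^{-2k}/d\to0$. By (7), the same average computed at $z_{n_1}$ differs from $Y_{j,n_1}$ by at most $Ls^{-k}d^{-1/2}\to0$. Therefore
$$Y_{j,n_1}-M_j(\nu)\to0\quad\text{in probability.}\tag{20}$$

**Second phase.** Let $n\ge n_1$, and write $t=t_n$ and $h=h_n\le2\eta t$. In posterior averages we denote the variable by $\tilde\nu$, and we put $\bar H=\langle H_n^{\tilde\nu}\rangle$. By (19), which holds whatever the size of $\sqrt dS_n$,
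$$\bar H\le L(d^{-1/2}+\eta t^2).$$

The density $q_{n+1}$ is the image of $q_n$ under $\mathrm{id}+h\bar m_n$, so
$$W_{j,n+1}=W_{j,n}+h\Big\langle\int\mathrm{He}_j'\,m_t^{\tilde\nu}\,q_n\Big\rangle+O(h^2).$$
For every $\tilde\nu$, the last identity in (6) gives
$$\int\mathrm{He}_j'\,m_t^{\tilde\nu}\,p_t^{\tilde\nu}=\partial_t\big(t^jM_j(\tilde\nu)\big)=\frac jt\int\mathrm{He}_j\,p_t^{\tilde\nu}.$$
This relation has the same form for all $\tilde\nu$, so we need not know which laws the posterior favors. Replace $p^{\tilde\nu}_t$ by $q_n$ on both sides using (5), and average over $\tilde\nu$. This gives
$$W_{j,n+1}=\Big(1+\frac{jh}t\Big)W_{j,n}+O(\eta\bar H+\eta^2t^2).$$
Also $|W_{j,n}|\le C(t^j+\bar H)$ by (5), and $(t_{n+1}/t)^j=1+jh/t+O(\eta^2)$. Dividing by $t_{n+1}^j$, and using $j\le k$, $k\ge2$ and $s\le t\le T$, we get
$$|Y_{j,n+1}-Y_{j,n}|\le C\big(\eta\bar Ht^{-k}+\eta^2t^{2-k}\big)\le L\eta\big(d^{-1/2}s^{-k}+\eta s^{2-k}\big).$$
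There are at most $(\log d)/\eta$ steps. Hence
$$|Y_{j,N-1}-Y_{j,n_1}|\le L\big(d^{-1/2}s^{-k}+\eta s^{2-k}\big)\le L(\log d)^{-A/3}\to0.\tag{21}$$

**Last step.** Write $q=q_{N-1}$ and $\bar m=\bar m_{N-1}$, and recall that $t_{N-1}=T$. By (7), $M_j(\hat a)=\int\bar m^jq+o(1)$. For real $x,m$ and $T\ge1$, expanding $x/T=m+(x-Tm)/T$ gives
$$\big|m^j-T^{-j}\mathrm{He}_j(x)\big|\le\frac{C_k}T\big(1+|m|^k+|x-Tm|^k\big),$$
where $C_k$ depends only on $k$. The right side is convex in $m$. By Jensen's inequality and then (5),
$$\Big|\int\bar m^jq-Y_{j,N-1}\Big|\le\frac{C_k}T\Big\langle\int\big(1+|m_T^{\tilde\nu}|^k+|x-Tm_T^{\tilde\nu}|^k\big)\,p_T^{\tilde\nu}\Big\rangle+C\langle H^{\tilde\nu}_{N-1}\rangle .$$
The last term is at most $L(d^{-1/2}+\eta)\to0$. Under $p_T^{\tilde\nu}$, the functions $m_T^{\tilde\nu}(x)$ and $x-Tm_T^{\tilde\nu}(x)$ are the conditional expectations of the signal and of the noise. Their $k$-th absolute moments are therefore bounded in terms of $k$ and $B$ alone. Thus, for a suitable $C_*=C_*(k,B)$,
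$$|M_j(\hat a)-Y_{j,N-1}|\le\frac{C_*}{2T}+o(1).$$
Combining this with (20) and (21) proves the theorem. ∎
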